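\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Simultaneous strong approximation of the $p$-fold integrals\\
of the empirical process, with applications to statistical tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
How many of the successive integrals over $[0,1]$ of the uniform empirical process can be made
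exactly equal to those of a Brownian bridge? We show that the answer is of order $\sqrt{n/\log n}$.
The total variation distance between the first $p$ integrals and their Gaussian counterparts is
equivalent to $\erf\big(\frac{p}{4\pi}\sqrt{(\log p)/n}\big)$ as $p\to\infty$, uniformly in the sample
size $n$. We deduce the optimal rate of strong approximation uniformly over all orders of
integration: the smallest possible error is $\exp(-X_n\sqrt{n\log n})$, where $X_n$ converges in law
to $2\pi$ times the absolute value of a standard normal variable. The same exact rate holds for the
uniform empirical characteristic process on a compact interval. As an application, we compute the
largest asymptotic size of a goodness-of-fit test which uses $p$ orders of integration and is
calibrated by the Brownian bridge.
\end{abstract}

\section{Introduction}

Let $U_1,U_2,\ldots$ be independent random variables [r.v.'s] with the uniform law on $[0,1]$. Let
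$$
\beta_n(u):=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathbf 1_{\{U_i\le u\}}-u\big)
\quad\text{for}\quad u\in[0,1]
$$
be their empirical process, and let $\mathbb B$ be a Brownian bridge. We write $\dtv$ for the total
variation distance, $\xi$ for a standard normal r.v.\ and $\Phi$ for its distribution function [d.f.].
Recall that $\erf(t)=\PP\{|\xi|\le\sqrt2\,t\}$.

\begin{definition}
For $n,p\ge1$, the $p$-fold integrals of $\beta_n$ and $\mathbb B$ over $[0,1]$ are
\begin{equation}\label{defA}
\mathcal A_n^{(p)}:=\int_0^1\frac{(1-u)^{p-1}}{(p-1)!}\,\beta_n(u)\,du,\qquad
\mathcal B^{(p)}:=\int_0^1\frac{(1-u)^{p-1}}{(p-1)!}\,\mathbb B(u)\,du .
\end{equation}
We denote by $d(n,p)$ the total variation distance between the laws of
$\big(\mathcal A_n^{(1)},\ldots,\mathcal A_n^{(p)}\big)$ and
$\big(\mathcal B^{(1)},\ldots,\mathcal B^{(p)}\big)$.
\end{definition}

Thus $1-d(n,p)$ is the largest probability with which the first $p$ integrals of $\beta_n$ can coincide
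with those of a Brownian bridge. It is convenient to orthonormalize them. Let $\mu$ be the uniform
probability on $[-1,1]$, let $P_k$ be the Legendre polynomials, and put $e_k:=\sqrt{2k+1}\,P_k$ and
$x_i:=1-2U_i$. Set
$$
W_k:=\frac1{\sqrt n}\sum_{i=1}^ne_k(x_i),\qquad Z_k:=\int_0^1e_k(1-2u)\,d\mathbb B(u)
\quad\text{for}\quad k\ge1 .
$$
The $W_k$'s are the components of the smooth test of \cite{Neyman}, and the $Z_k$'s are independent
standard normal r.v.'s. Since $j!\,\mathcal A_n^{(j)}=\int_0^1(1-u)^jd\beta_n(u)$, expanding
$P_k(1-2u)$ in powers of $1-u$ gives
\begin{equation}\label{triang}
W_k=\sqrt{2k+1}\,\sum_{j=1}^k(-1)^{k+j}\binom kj\binom{k+j}j\,j!\,\mathcal A_n^{(j)} .
\end{equation}
The same relation links $Z_k$ to the $\mathcal B^{(j)}$'s. Therefore $d(n,p)=\dtv(\nu_p,\gamma_p)$,
where $\nu_p$ is the law of $W:=(W_1,\ldots,W_p)$ and $\gamma_p$ is the standard Gaussian law of
$Z:=(Z_1,\ldots,Z_p)$.

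Tests based on the integrated empirical process go back to \cite{HN}. Higher orders of integration
appear in \cite{Lachal} and, more recently, in \cite{HK}. \cite{ABL} derive strong approximations
for $p$-fold integrated empirical processes from the theorem of \cite{KMT}. In their Section~7 they
integrate with respect to Lebesgue measure, as we do, and single out the r.v.'s $\mathcal A_n^{(p)}$.
In these works the order of integration is fixed. We ask how well a single Brownian bridge can
approximate the $\mathcal A_n^{(p)}$'s for all orders at once.

For fixed $p$, the convergence $d(n,p)\to0$ is a case of Prokhorov's theorem; see \cite{BC} for
expansions. \citet[Theorem~1.12]{Peled} proves a local limit theorem for the vector of moments of a
uniform sample, with no quantitative dependence on $p$. He also recalls Bernstein's theorem that a
quadrature of degree $p$ with $n$ equal weights requires $n\ge cp^2$. In our terms, the origin lies
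outside the support of $W$ when $p/\sqrt n$ is large. For growing $p$, the bound of \cite{FK} gives the
Gaussian approximation of $W$ on convex sets up to $p=n^{2/5}$, apart from logarithms; see
\cite{Zhilova} for recent work on such bounds. These do not control the total variation.
\cite{Katsevich} obtains local limit theorems in growing dimension under assumptions on the
Fourier--Laplace transform of the summands. That route is delicate here, because the characteristic
function of a summand decays only like $|t|^{-1/p}$ in some directions.

As for couplings, the theorem of \cite{KMT} gives the rate $(\log n)/\sqrt n$ both for
$\sup_p|\mathcal A_n^{(p)}-\mathcal B^{(p)}|$ and for the uniform empirical characteristic process on
a compact interval; the latter application is in the spirit of \cite{Csorgo}. Recent advances include
the higher-order Yurinskii couplings of \cite{CMU} and the sharp rates for certain classes of finite
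smoothness in \cite{Positivity}. The rates in these works are polynomial in $n$.

We obtain three results. First, we find an asymptotic equivalent of $d(n,p)$
(Theorem~\ref{thmTV}). The transition occurs at $p\asymp\sqrt{n/\log n}$, strictly before Bernstein's
obstruction. Second, we describe the law of $W$ throughout this transition as a Gaussian law
reweighted by an explicit cubic form (Theorem~\ref{thmcubic}). Third, we determine the optimal
coupling error uniformly in $p$, including the limit law of its logarithm (Theorem~\ref{thmrate}).

The closest analogue of Theorem~\ref{thmTV} known to us is the error-function profile found by
\cite{RR} for the transition from Wishart matrices to the Gaussian orthogonal ensemble, where both
densities are explicit. Having no usable formula for the density of $W$, we compute its logarithmic
gradient by Malliavin's integration by parts \citep{Nualart}. We exploit the fact that the $W_k$'s are
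eigenfunctions of a diffusion operator, an idea used for linear statistics of random matrices by
\cite{LLW} among others. We then add the coordinates block by block, in the manner of the chain rule
argument of \cite{BG}.

Section~\ref{secTV} contains the results in total variation, Section~\ref{secrate} the optimal
coupling, and Section~\ref{sectest} the statistical application. The proofs are gathered in
Section~\ref{secproofs}. The Appendix lists two questions that we leave open.

\section{Approximation in total variation}\label{secTV}

\subsection{Brownian approximation}

Two parameters will be used throughout:
$$
\theta:=\frac p{\sqrt n}\qquad\text{and}\qquad\tau:=p\,\sqrt{\frac{1+\log p}n}\ \ge\theta .
$$

\begin{theorem}\label{thmTV}
As $p\to\infty$, uniformly in $n\ge1$,
$$
d(n,p)=(1+o(1))\,\erf\!\left(\frac p{4\pi}\sqrt{\frac{\log p}n}\,\right)\!.
$$
Moreover, there is an absolute constant $C$ such that $d(n,p)\le C\tau$ for all $n,p\ge1$.
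\end{theorem}

The following consequence is immediate.

\begin{corollary}\label{corTV}
If $p_n/\sqrt{n/\log n}\to y\in[0,\infty]$, then $d(n,p_n)\to\PP\{4\pi|\xi|\le y\}$. In particular,
the first $p_n$ integrals of $\beta_n$ can be made equal to those of a Brownian bridge with probability
tending to $1$ if and only if $p_n=o\big(\sqrt{n/\log n}\big)$.
\end{corollary}

\subsection{A cubic correction}

Write $\mu(f):=\int f\,d\mu$. For $z\in\R^p$, set
$$
g_z:=\sum_{k=1}^pz_ke_k,\qquad K_p:=\sum_{k=1}^pe_k^2,\qquad
H_p(z):=\frac1{6\sqrt n}\,\mu\big(g_z^3-3K_p\,g_z\big).
$$
The polynomial $H_p$ is the first term of the formal Edgeworth expansion of $\nu_p$. Its variance under
$\gamma_p$ is
$$
\sigma^2:=\frac{T_p}{6n},\qquad\text{where}\quad T_p:=\sum_{i,j,k=1}^p\kappa_{ijk}^2
\quad\text{and}\quad\kappa_{ijk}:=\mu(e_ie_je_k).
$$
In order to exponentiate $H_p$, we modify it far from the origin. Let $\zeta$ be the odd function equal
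to $\frac16\big(t^3-(t-\frac1{10})_+^3\big)$ for $t\ge0$, and put
$$
\Ht_p(z):=n\,\mu\big(\zeta(g_z/\sqrt n)\big)-\frac1{2\sqrt n}\,\mu(K_p\,g_z),\qquad
\varpi_p(dz):=\frac{\exp\Ht_p(z)}{\E\exp\Ht_p(Z)}\,\gamma_p(dz).
$$
We have $\Ht_p(z)=H_p(z)$ whenever $|g_z|\le\sqrt n/10$ on $[-1,1]$.

\begin{theorem}\label{thmcubic}
For every $\tau_0>0$ there is a constant $C$ such that, whenever $\tau\le\tau_0$,
$$
\dtv(\nu_p,\varpi_p)\le C\,\theta\tau=C\,\frac{p^2\sqrt{1+\log p}}n .
$$
\end{theorem}

When $p\asymp\sqrt{n/\log n}$, this bound is $\mathcal O(1/\sqrt{\log n})$. The size of the correction
is given by the next statement.

\begin{proposition}\label{propT}
As $p\to\infty$, we have $T_p\sim\dfrac3{\pi^2}\,p^2\log p$, that is,
$\sigma^2\sim\dfrac{p^2\log p}{2\pi^2n}$.
\end{proposition}

\begin{remark}
Informally, the logarithm comes from the two ends of the interval. The function $K_p(x)$ behaves like
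$2p/(\pi\sqrt{1-x^2})$ down to a distance $p^{-2}$ from $\pm1$, and the square of this profile just
fails to be integrable.
\end{remark}

\section{Strong approximation uniformly in the order of integration}\label{secrate}

Let $\mathbb B_n$ be a Brownian bridge defined on the same space as $\beta_n$, and let
$\mathcal B_n^{(p)}$ be its $p$-fold integrals. For $t_0>0$, set
$$
\mathbf N_n:=\sup\big\{p\ge0:\mathcal A_n^{(k)}=\mathcal B_n^{(k)}\text{ for }1\le k\le p\big\},
$$
$$
\mathbf R_n:=\sup_{p\ge1}\big|\mathcal A_n^{(p)}-\mathcal B_n^{(p)}\big|,\qquad
\mathbf R_n(t_0):=\sup_{|t|\le t_0}\left|\int_0^1\exp(\mathrm itu)\,d(\beta_n-\mathbb B_n)(u)\right|.
$$
The last quantity is the error in the approximation of the empirical characteristic process.

\begin{theorem}\label{thmrate}
{\rm(a)} The bridges $\mathbb B_n$ can be constructed so that, for every $t_0>0$, as $n\to\infty$,
$$
\frac{\mathbf N_n}{\sqrt{n/\log n}}\law4\pi|\xi|,\qquad
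\frac{-\log\mathbf R_n}{\sqrt{n\log n}}\law2\pi|\xi|,\qquad
\frac{-\log\mathbf R_n(t_0)}{\sqrt{n\log n}}\law2\pi|\xi| .
$$
{\rm(b)} For any construction of the bridges and any $x>0$,
$$
\limsup_{n\to\infty}\PP\Big\{\mathbf R_n\le\exp\big(-x\sqrt{n\log n}\big)\Big\}\le\PP\{2\pi|\xi|\ge x\}.
$$
The same bound holds for $\mathbf R_n(t_0)$, for every $t_0>0$.
\end{theorem}

Hence one coupling is asymptotically optimal at all levels $x$ simultaneously. The optimality of the
limit law of $\mathbf N_n$ is contained in Corollary~\ref{corTV}.

\section{The goodness-of-fit problem}\label{sectest}

Let $X_1,\ldots,X_n$ be a sample with d.f.\ $F$, and consider the hypothesis $\mathcal H_0:F=F_0$,
where $F_0$ is continuous. We compute the $\mathcal A_n^{(k)}$'s from $U_i=F_0(X_i)$. By
(\ref{triang}), any test which combines the orders $1,\ldots,p$ has a rejection region of the form
$\{W\in A\}$. Calibrating it by the Brownian bridge at level $\alpha$ means requiring
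$\gamma_p(A)\le\alpha$.

\begin{corollary}\label{cortest}
Let $\alpha\in(0,1)$ and $p/\sqrt{n/\log n}\to y\in[0,\infty)$. Under $\mathcal H_0$,
$$
\sup\big\{\PP\{W\in A\}:A\subset\R^p\text{ Borel},\ \gamma_p(A)\le\alpha\big\}\longrightarrow
\Phi\Big(\Phi^{-1}(\alpha)+\frac y{2\pi}\Big).
$$
\end{corollary}

The Brownian calibration is therefore valid for all such tests exactly when
$p=o\big(\sqrt{n/\log n}\big)$. A particular test may remain valid for larger $p$.

\section{Mathematical developments}\label{secproofs}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\mathrm{HS}}$ for the operator
and Hilbert--Schmidt norms, $\|\cdot\|_\infty$ for the supremum norm of a function, and
$\|X\|_s:=(\E|X|^s)^{1/s}$ for a random vector $X$. In Subsections~\ref{sscubic}--\ref{ssproofcubic} we
assume $\tau\le\tau_0$, and $C$ denotes constants which depend on $\tau_0$ only.

\subsection{Some Gaussian inequalities}

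We use the following known facts, in which $Z$ has the law $\gamma_d$ and $d$ is arbitrary.

\begin{enumerate}
\item[(G1)] If $f$ is $C^1$ with $\E f(Z)=0$ and $\psi$ is convex, then
$\E\psi(f(Z))\le\E\psi\big(\frac\pi2|\nabla f(Z)|\,\xi\big)$, with $\xi$ independent of $Z$
\citep{Pisier}.
\item[(G2)] If $f$ is $L$-Lipschitz, then $\PP\{|f(Z)-\E f(Z)|>t\}\le2\exp(-t^2/2L^2)$ \citep{Ledoux}.
\item[(G3)] Let $\varpi$ be a probability with density $\exp(-V)$, where $\nabla^2V\ge\frac12I$. Then
$$
\int|u-\varpi(u)|\,d\varpi\le C\int|\nabla u|\,d\varpi
\quad\text{for}\quad u\in W^{1,1}_{\mathrm{loc}}\cap L^1(\varpi),
$$
with an absolute constant $C$. This follows from (G1), because $\varpi$ is the image of $\gamma_d$
under a $\sqrt2$-Lipschitz map \citep{Caffarelli}.
\item[(G4)] A random vector $X$ whose law is proportional to $\exp(f)\,\gamma_d$, with $f$ of class
$C^1$, can be coupled with $Z$ so that $\E|X-Z|^2\le\E|\nabla f(X)|^2$. This combines Talagrand's
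transportation inequality with Gross's logarithmic Sobolev inequality; see \cite{Ledoux}.
\item[(G5)] A sequence of triple Wiener--It\^o integrals of variance $1$, with symmetric kernels $f$,
converges in law to $\xi$ if the contractions $f\otimes_1f$ and $f\otimes_2f$ tend to $0$ in norm
\citep{NP}.
\end{enumerate}

\subsection{Some bounds for Legendre polynomials}

Put $w(x):=1-x^2$, $\lambda_k:=k(k+1)$, $D:=\sqrt w\,\frac d{dx}$ and $q_k:=\lambda_k^{-1/2}De_k$.
Legendre's equation reads $(we_k')'=-\lambda_ke_k$, so that
\begin{equation}\label{ibp1}
\mu(q_k\,Df)=\sqrt{\lambda_k}\,\mu(e_kf)\quad\text{for Lipschitz }f .
\end{equation}
In particular, the $q_k$'s are orthonormal in $L^2(\mu)$. The function $\rho:=p\min(p,w^{-1/2})$
satisfies
\begin{equation}\label{rho}
1\le\rho\le p^2,\qquad\mu(\rho^2)\le Cp^2(1+\log p)=Cn\tau^2,\qquad\mu(\rho^3)\le Cp^4 .
\end{equation}

\begin{lemma}\label{lemleg}
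Let $r\le2p$, $\mathbf e:=(e_1,\ldots,e_r)^\top$ and $\mathbf q:=(q_1,\ldots,q_r)^\top$. Then, with an
absolute constant $C$,
$$
|\mathbf e|^2+|\mathbf q|^2+p^{-2}|D\mathbf q|^2\le C\rho\qquad\text{and}\qquad
\big\|\mu(D\mathbf q\,D\mathbf q^\top)\big\|\le Cp^2 .
$$
\end{lemma}

\begin{proof}
Apply Theorem 7.32.2 of \cite{Szego} to $P_k$ and to $P_k'=\frac{k+1}2P_{k-1}^{(1,1)}$. For
$0<t\le\pi/2$ it gives
$$
|P_k(\cos t)|\le C\min\big(1,(kt)^{-1/2}\big),\qquad|P_k'(\cos t)|\le Ck^2\min\big(1,(kt)^{-3/2}\big).
$$
By parity, it follows that $e_k^2+q_k^2+(e_k'/\lambda_k)^2\le C\min(k,w^{-1/2})$ on $[-1,1]$. Legendre's
equation also gives $Dq_k=-\lambda_k^{1/2}e_k+\lambda_k^{-1/2}xe_k'$. Summing over $k$ proves the first
bound. Next, an integration by parts shows that $\mu(e_k'^2)=(k+\frac12)\lambda_k$. For a unit vector
$v$, the norm of $v\cdot D\mathbf q$ in $L^2(\mu)$ is thus at most
$\lambda_r^{1/2}+\big(\sum_{k\le r}(k+\frac12)\big)^{1/2}\le Cp$.
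\end{proof}

If $g$ is a polynomial of degree at most $p$, then
\begin{equation}\label{bern}
\|Dg\|_\infty\le p\,\|g\|_\infty\qquad\text{and}\qquad\|g\|_\infty^6\le(3p+1)^2\mu(g^6).
\end{equation}
The first inequality is Bernstein's. For the second, expand $g^3$ on $e_0,\ldots,e_{3p}$ and use the
Cauchy--Schwarz inequality with $e_k^2\le2k+1$.

Finally, let $\Sigma$ be the $p\times p$ matrix with entries
$\Sigma_{kl}:=\sum_{i,j\le p}\kappa_{ijk}\kappa_{ijl}$. By Bessel's inequality,
$v^\top\Sigma v=\sum_{i,j\le p}\mu(g_ve_ie_j)^2\le\mu(K_p\,g_v^2)$. Consequently
\begin{equation}\label{Sigma}
\|\Sigma\|\le Cp^2,\qquad\tr\Sigma=T_p,\qquad\tr\Sigma^2\le Cp^2T_p .
\end{equation}

\subsection{Proof of Proposition~\ref{propT}}

Put $\omega_m:=4^{-m}\binom{2m}m$, so that $\omega_m^2\sim1/(\pi m)$. By the formula of \cite{Adams},
$\kappa_{ijk}$ vanishes unless $(i,j,k)=(b+c,a+c,a+b)$ for some integers $a,b,c\ge0$. In that case, with
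$s:=a+b+c$,
$$
\kappa_{ijk}^2=\frac{(2i+1)(2j+1)(2k+1)}{(2s+1)^2}\;
\frac{\omega_a^2\,\omega_b^2\,\omega_c^2}{\omega_s^2}.
$$
If $a\le b\le c$, we have $i,j\le s$, $(2k+1)\omega_b^2\le C$ and $\omega_c\le C\omega_s$. Hence, in all
cases, $\kappa_{ijk}^2\le C/(1+\min(a,b,c))$.

Fix a small $\delta>0$. By this bound, the triples with $\min(a,b,c)>\delta^2p$ contribute
$\mathcal O(p^2/\delta^2)$ to $T_p$. The triples with two entries at most $\delta p$ contribute
$\mathcal O(\delta p^2\log p)$ for large $p$. The remaining triples form three symmetric families, one of
which is
$$
a\le\delta^2p,\qquad b,c>\delta p,\qquad b+c\le p .
$$
Uniformly on this family, $\kappa_{ijk}^2=(1+\mathcal O(\delta)+o(1))\,\frac2\pi\,\omega_a^2$. The number
of pairs $(b,c)$ is $(\frac12+\mathcal O(\delta))p^2$, and
$\sum_{a\le\delta^2p}\omega_a^2\sim\pi^{-1}\log p$. Therefore
$$
T_p=(1+\mathcal O(\delta)+o(1))\;3\cdot\frac2\pi\cdot\frac{p^2}2\cdot\frac{\log p}\pi ,
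$$
and it remains to let $\delta\to0$.\hfill$\Box$

\subsection{Some bounds for the cubic correction}\label{sscubic}

We omit the index $p$ from $H_p$, $\Ht_p$ and $K_p$ when there is no ambiguity. Notice that
\begin{equation}\label{gradH}
\partial_kH(z)=\frac1{2\sqrt n}\,\mu\big(e_k(g_z^2-K)\big)\quad\text{for}\quad k\le p .
\end{equation}

\begin{lemma}\label{lemH}
We have $\|\nabla^2\Ht\|\le1/10$ on $\R^p$. For $X=W$ and for $X=Z$,
\begin{equation}\label{six}
\E\|g_X\|_\infty^6\le Cp^6,\qquad\big\|\nabla\Ht(X)-\nabla H(X)\big\|_2\le C\theta^2 .
\end{equation}
Moreover,
\begin{equation}\label{four}
\big\|\Ht(Z)-H(Z)\big\|_4\le C\theta^4,\qquad\big\|\Ht(Z)\big\|_4+\big\|\nabla\Ht(Z)\big\|_4\le C\tau,
\qquad\E\exp\big(2|\Ht(Z)|\big)\le C,
\end{equation}
and the density $d\varpi_p/d\gamma_p$ has norm at most $C$ in $L^2(\gamma_p)$.
\end{lemma}

\begin{proof}
The first assertion follows from $v^\top\nabla^2\Ht(z)v=\mu\big(\zeta''(g_z/\sqrt n)\,g_v^2\big)$ and
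$|\zeta''|\le1/10$. Since $|\zeta(t)-t^3/6|+|\zeta'(t)-t^2/2|^2\le Ct^6$, Bessel's inequality gives
\begin{equation}\label{pointwise}
|\Ht-H|(z)+|\nabla\Ht-\nabla H|^2(z)\le\frac C{n^2}\,\mu(g_z^6),\qquad
|\nabla H(z)|^2\le\frac1{4n}\,\mu\big((g_z^2-K)^2\big).
\end{equation}
For fixed $x$, the r.v.\ $\sqrt n\,g_W(x)$ is a sum of $n$ independent centered r.v.'s, each with variance
$K(x)$ and with square at most $Cp^2K(x)$. Rosenthal's inequality yields
$\E g_W(x)^6\le C(1+\theta^4)K(x)^3$. The same bound holds for $g_Z(x)$, which is Gaussian with variance
$K(x)$. By (\ref{rho}) and Lemma~\ref{lemleg}, we get $\E\mu(g_X^6)\le Cp^4$. Then (\ref{bern}) and
(\ref{pointwise}) give (\ref{six}).

By Minkowski's inequality, $\|\mu(g_Z^6)\|_4\le C\mu(K^3)\le Cp^4$ and
$\|\mu((g_Z^2-K)^2)\|_2\le C\mu(K^2)\le Cn\tau^2$. With (\ref{pointwise}), this proves the first bound in
(\ref{four}) and $\|\nabla\Ht(Z)\|_4\le C\tau$. The function $\Ht$ is odd, so $\E\Ht(Z)=0$ and (G1)
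applies. It gives $\|\Ht(Z)\|_4\le C\tau$ and
$\E\exp(\pm2\Ht(Z))\le\E\exp\big(5|\nabla\Ht(Z)|^2\big)$. The last expectation is at most $C$ by (G2),
because $|\nabla\Ht|$ is $\frac1{10}$-Lipschitz with mean at most $C$. Finally $\E\exp\Ht(Z)\ge1$ by
Jensen's inequality, whence the bound on the density.
\end{proof}

In particular, (G3) applies to $\varpi_p$, and to its conditional laws given any set of coordinates.

From now on, $m:=\lfloor p/2\rfloor$. We split vectors of $\R^p$ as $z=(z',z'')\in\R^m\times\R^{p-m}$
and the gradient as $\nabla=(\nabla',\nabla'')$. The next lemma shows that the laws $\varpi_p$ are almost
consistent.

\begin{lemma}\label{lemmarg}
For $p\ge2$, the marginal $\varpi_p'$ of $\varpi_p$ on $\R^m$ satisfies
$\dtv(\varpi_p',\varpi_m)\le C\theta\tau$.
\end{lemma}

\begin{proof}
Let $X=(X',X'')$ have the law $\varpi_p$, and let $u:=d\varpi_p'/d\varpi_m$. Then
$$
\nabla\log u(X')=\E\big(\nabla'\Ht_p(X)\mid X'\big)-\nabla\Ht_m(X').
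$$
We apply (G3) to $\varpi_m$ and $u$. By (\ref{six}), the $L^2$ bound on $d\varpi_p/d\gamma_p$ and the
Cauchy--Schwarz inequality, removing the tildes costs at most $C\theta^2$. Thus
\begin{equation}\label{marg1}
\dtv(\varpi_p',\varpi_m)\le C\,\E\big|\E\big(\nabla'H_p(X)\mid X'\big)-\nabla H_m(X')\big|+C\theta^2 .
\end{equation}
Using (G4) conditionally on $X'$, we construct $\widehat X=(X',\widehat X'')$, where $\widehat X''$ is
standard Gaussian and independent of $X'$, such that
$$
\E|X-\widehat X|^2\le\E|\nabla\Ht_p(X)|^2\le C\,\big\|\nabla\Ht_p(Z)\big\|_4^2\le C\tau^2 .
$$
We have $\E(g_{\widehat X}^2\mid X')-K_p=g_{X'}^2-K_m$. By (\ref{gradH}), this means that
$\E(\nabla'H_p(\widehat X)\mid X')=\nabla H_m(X')$. The expectation in (\ref{marg1}) is therefore at most
$$
\E\big|\nabla H_p(X)-\nabla H_p(\widehat X)\big|
\le\frac1{2\sqrt n}\,\E\Big(\|g_X+g_{\widehat X}\|_\infty\,|X-\widehat X|\Big),
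$$
by Bessel's inequality. The laws of $X$ and $\widehat X$ both have densities bounded in $L^2(\gamma_p)$,
so (\ref{six}) gives $\E\|g_X+g_{\widehat X}\|_\infty^2\le Cp^2$. We conclude by the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{An integration by parts formula}

The following proposition is the main step. It says that, in the last $p-m$ directions, the logarithmic
gradient of the density of $W$ is close to $-z+\nabla H(z)$.

\begin{proposition}\label{propscore}
There exist a r.v.\ $\chi\in[0,1]$ with $\E(1-\chi)\le C\theta^4$, and an integrable random vector
$S=(S',S'')$ in $\R^p$, such that
\begin{equation}\label{score}
\E\big(\chi\,\nabla\phi(W)\big)=\E\big(\phi(W)\,S\big)\quad\text{for all}\quad\phi\in C^1(\R^p)
\end{equation}
and
\begin{equation}\label{scorebound}
\E\,\Big|\E\Big(S''-\chi\,\big(W''-\nabla''H(W)\big)\;\Big|\;W\Big)\Big|\le C\theta\tau .
\end{equation}
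\end{proposition}

\begin{proof}
Let $\mu_n$ be the empirical measure of $x_1,\ldots,x_n$. In Steps 1 and 2 we work in dimension $r$,
where $r$ is either $p$ or $2p$. With $\mathbf e$ and $\mathbf q$ as in Lemma~\ref{lemleg} and
$\Lambda:=\mathrm{diag}(\lambda_1,\ldots,\lambda_r)$, set
$$
G:=\mu_n(\mathbf q\mathbf q^\top),\qquad\Delta:=G-I,\qquad Y:=\Lambda^{1/2}(W_1,\ldots,W_r)^\top,\qquad
Q:=\Delta Y-\E(\Delta Y).
$$
For a symmetric $r\times r$ matrix $M$, define the vector
$$
\Gamma(M):=\frac1{\sqrt n}\,\mu_n\Big((\mathbf q^\top M\mathbf q)\,D\mathbf q
+(D\mathbf q^\top M\mathbf q)\,\mathbf q\Big).
$$
We write $G_*$, $\Delta_*$, $\mathbf q_*$ for $G$, $\Delta$, $\mathbf q$ when $r=2p$. For both values of
$r$ we use the same cutoff
$$
\chi:=\min\big(1,(2-4\|\Delta_*\|)_+\big).
$$
On $\{\chi>0\}$ we have $\|\Delta\|\le\|\Delta_*\|<1/2$, hence $\|G^{-1}\|\le2$ and
$\|G^{-1}-I\|\le2\|\Delta\|$.

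\medskip\noindent\emph{Step 1: moment bounds.}
Here Lemma~\ref{lemleg} and (\ref{rho}) are used without further mention. Put
$A_i:=\mathbf q(x_i)\mathbf q(x_i)^\top-I$. These matrices are independent and centered, and
$\tr(A_1A_2)^2\le\tr A_1^2A_2^2$. Hence
$$
\E\tr\Delta^4\le n^{-3}\,\E\tr A_1^4+3n^{-2}\,\|\E A_1^2\|_{\mathrm{HS}}^2 .
$$
We have $\E\tr A_1^4\le\mu(|\mathbf q|^8)+r\le Cp^6$. Also
$0\le\E A_1^2\le\mu(|\mathbf q|^2\mathbf q\mathbf q^\top)$ as quadratic forms, so Bessel's inequality
gives $\|\E A_1^2\|_{\mathrm{HS}}^2\le\mu(|\mathbf q|^6)\le Cp^4$. Therefore
\begin{equation}\label{Delta}
\E\|\Delta\|^4\le C\theta^4\qquad\text{and}\qquad\PP\{\chi<1\}\le C\theta^4 .
\end{equation}

Next, $\Delta Y=n^{-3/2}\sum_{i,j}A_iy_j$ with $y_j:=\Lambda^{1/2}\mathbf e(x_j)$. The terms with
$i\ne j$ are centered, and two of them are orthogonal in $L^2$ unless they carry the same unordered pair
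of indices. Their contribution to $\Delta Y$ thus has second moment at most
$$
\frac2n\,\E|A_1y_2|^2\le\frac{2\lambda_r}n\,\mu(|\mathbf q|^4)\le Cp^2\tau^2 .
$$
The contribution of the terms with $i=j$ has variance at most
$n^{-2}\E|A_1y_1|^2\le Cn^{-2}p^2\mu(\rho^3)\le Cp^2\theta^4$. The variance of $\Gamma(I)$ is likewise at
most $Cn^{-2}p^2\mu(\rho^3)$. We have obtained
\begin{equation}\label{Q}
\|Q\|_2\le Cp\tau,\qquad\|\Gamma(I)-\E\Gamma(I)\|_2\le Cp\theta^2 .
\end{equation}

Finally, put $\widehat G:=\mu_n(D\mathbf q\,D\mathbf q^\top)$. Then
$$
\E\|\widehat G\|^2\le2\|\E\widehat G\|^2+2\,\E\|\widehat G-\E\widehat G\|_{\mathrm{HS}}^2
\le Cp^4+\frac2n\,\mu(|D\mathbf q|^4)\le Cp^4 .
$$
For any scalar function $f$, the Cauchy--Schwarz inequality gives
$|\mu_n(f\mathbf q)|^2\le\|G\|\,\mu_n(f^2)$ and
$|\mu_n(fD\mathbf q)|^2\le\|\widehat G\|\,\mu_n(f^2)$. It follows that, on $\{\chi>0\}$ and for all $M$,
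\begin{equation}\label{Xi}
|\Gamma(M)|\le C\,\|M\|\,\Xi,\qquad\text{where}\quad
\Xi:=\big(p+\|\widehat G\|^{1/2}\big)\sqrt{\mu_n(\rho^2)/n}.
\end{equation}
The first factor of $\Xi$ has norm at most $Cp$ in $L^4$, and the second has norm at most $C\tau$ in
$L^2$. By H\"older's inequality, $\|\Xi\|_{4/3}\le Cp\tau$.

\medskip\noindent\emph{Step 2: the formula.}
For $l\le r$, consider the following vector field on $[-1,1]^n$:
$$
\mathcal D_l:=\frac1{\sqrt{n\lambda_l}}\sum_{i=1}^nw(x_i)\,e_l'(x_i)\,\frac\partial{\partial x_i}.
$$
Applying (\ref{ibp1}) in each variable, we get
\begin{equation}\label{ibp2}
\E(\mathcal D_l\Psi)=\E(Y_l\Psi)\quad\text{for every Lipschitz function }\Psi\text{ of }(x_1,\ldots,x_n).
\end{equation}
Direct differentiation gives
$$
\mathcal D_lW_k=\sqrt{\lambda_k}\,G_{kl},\qquad
\mathcal D_lG_{jk}=\frac1{\sqrt n}\,\mu_n\big(q_l\,D(q_jq_k)\big),\qquad
\sum_{k,l}(\mathcal D_lG_{jk})\,M_{kl}=\Gamma(M)_j .
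$$
Taking $\Psi=\Delta_{jl}$ in (\ref{ibp2}) and summing over $l$ shows that $\E(\Delta Y)=\E\Gamma(I)$.
Now take $\Psi=\chi\,(G^{-1})_{kl}\,\phi(W_1,\ldots,W_r)$, which is Lipschitz when extended by $0$ on
$\{\chi=0\}$. Sum over $l$ and use $\mathcal D_lG^{-1}=-G^{-1}(\mathcal D_lG)G^{-1}$. We obtain
(\ref{score}) in dimension $r$, with
$$
\Lambda^{1/2}S=\chi\,G^{-1}\big(Y+\Gamma(G^{-1})\big)-G^{-1}\mathcal D\chi .
$$
Here $\mathcal D\chi:=(\mathcal D_l\chi)_{l\le r}$ vanishes almost everywhere outside $\{0<\chi<1\}$, and
$S:=0$ on $\{\chi=0\}$. Since $G^{-1}Y=Y-G^{-1}\big(Q+\E\Gamma(I)\big)$, this can be rewritten as
\begin{equation}\label{Sexp}
\Lambda^{1/2}S=\chi\,(Y-Q)+\mathcal E,
\end{equation}
where
$$
\mathcal E:=\chi\,(I-G^{-1})\,Q+\chi\,G^{-1}\Gamma(G^{-1}-I)
+\chi\,G^{-1}\big(\Gamma(I)-\E\Gamma(I)\big)-G^{-1}\mathcal D\chi .
$$
To bound $\mathcal D\chi$, let $v\in\R^r$ and $u\in\R^{2p}$ be unit vectors. On $\{\chi>0\}$,
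$$
\Big|u^\top\Big(\sum_lv_l\mathcal D_lG_*\Big)u\Big|
=\frac2{\sqrt n}\,\big|\mu_n\big((v\cdot\mathbf q)(u\cdot\mathbf q_*)(u\cdot D\mathbf q_*)\big)\big|
\le\frac{Cp^2}{\sqrt n}\,\|G_*\|\le Cp\theta .
$$
As $\chi$ is a $4$-Lipschitz function of $G_*$ for the operator norm, we get
$|\mathcal D\chi|\le Cp\theta$ almost everywhere. Together with (\ref{Xi}), this yields
$$
|\mathcal E|\le C\chi\,\|\Delta\|\,(|Q|+\Xi)+C\,|\Gamma(I)-\E\Gamma(I)|+Cp\theta\,\mathbf 1_{\{\chi<1\}} .
$$
From Step 1 we deduce
\begin{equation}\label{Ebound}
\|\mathcal E\|_1\le Cp\,\theta\tau\qquad\text{and}\qquad\|\mathcal E\|_{4/3}\le Cp\tau .
\end{equation}
The first bound uses H\"older's inequality with exponents $4$ and $4/3$, and the second uses
$\chi\|\Delta\|\le1$.

\medskip\noindent\emph{Step 3: the components of order larger than $p$.}
Take $r=2p$, and apply the formula of Step 2 to functions $\phi$ of the first $p$ coordinates only. For
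$p<k\le2p$ it gives $\E(S_k\mid W)=0$, where $W$ still denotes $(W_1,\ldots,W_p)$. By (\ref{Sexp}), this
reads
$$
\E(\chi W_k\mid W)=\lambda_k^{-1/2}\,\E(\chi Q_k-\mathcal E_k\mid W).
$$
With $W_+:=(W_{p+1},\ldots,W_{2p})$, we infer from (\ref{Q}) and (\ref{Ebound}) that
\begin{equation}\label{high}
\big\|\E(\chi W_+\mid W)\big\|_{4/3}\le C\tau .
\end{equation}

\medskip\noindent\emph{Step 4: identification of $Q$.}
Now take $r=p$; this defines the vector $S$ of the statement. Put $g:=g_W$ and
$g_+:=\sum_{p<k\le2p}W_ke_k$. For any polynomial $f$ of degree at most $2p$,
$$
\sqrt n\,\big(\mu_n(f)-\mu(f)\big)=\mu\big(f\,(g+g_+)\big).
$$
Since $\mathbf q\cdot Y=Dg$, and $q_k\,Dg$ is such a polynomial, we find with the help of (\ref{ibp1}) that
$$
\sqrt n\,(\Delta Y)_k=\mu\big(q_k\,(g+g_+)\,Dg\big)
=\frac{\sqrt{\lambda_k}}2\,\mu(e_kg^2)+\mu(q_k\,g_+Dg).
$$
The $W_k$'s are orthonormal, so $\E g^2=K$ and $\E(g_+Dg)=0$ pointwise. In view of (\ref{gradH}),
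$$
Q=\Lambda^{1/2}\nabla H(W)+Q^+,\qquad\text{where}\quad Q^+:=n^{-1/2}\mu(\mathbf q\,g_+Dg).
$$
The polynomial $g$ is a function of $W$. Bessel's inequality and (\ref{bern}) therefore give
$$
\big|\E(\chi Q^+\mid W)\big|\le\frac p{\sqrt n}\,\|g\|_\infty\,\big|\E(\chi W_+\mid W)\big| .
$$
By (\ref{six}), (\ref{high}) and H\"older's inequality, the right-hand side has expectation at most
$Cp\,\theta\tau$. Finally, (\ref{Sexp}) becomes
$$
S-\chi\,\big(W-\nabla H(W)\big)=\Lambda^{-1/2}(\mathcal E-\chi Q^+).
$$
Since $\sqrt{\lambda_k}\ge p/2$ for $k>m$, the bound (\ref{scorebound}) follows from (\ref{Ebound}).
\end{proof}

\subsection{Proof of Theorem~\ref{thmcubic}}\label{ssproofcubic}

If $n<p$, then $\theta\tau>1$ and there is nothing to prove. Assume $n\ge p$. The determinant
$\det(e_k'(x_i))_{k,i\le p}$ is a nonzero multiple of the Vandermonde determinant, so $\nu_p$ has a density
$f_0$. Put $f(z):=f_0(z)\,\E(\chi\mid W=z)$. This function has compact support, and
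$\int|f-f_0|\le C\theta^4$. By (\ref{score}), it belongs to $W^{1,1}(\R^p)$, with
$\nabla f(z)=-f_0(z)\,\E(S\mid W=z)$. Setting $V(z):=|z|^2/2-\Ht(z)$, we deduce from (\ref{scorebound})
and (\ref{six}) that
$$
\int_{\R^p}|\nabla''f+f\,\nabla''V|\,dz\le C\theta\tau .
$$
Let $h(z''\mid z')$ be the conditional density of $z''$ given $z'$ under $\varpi_p$, and let
$\bar f(z'):=\int f(z',z'')\,dz''$. We have $h\,\nabla''(f/h)=\nabla''f+f\,\nabla''V$. For almost every
$z'$, apply (G3) to the density $h(\cdot\mid z')$ and to $u=f(z',\cdot)/h(\cdot\mid z')$. Integrating in
$z'$ gives
$$
\int_{\R^p}\big|f(z)-\bar f(z')\,h(z''\mid z')\big|\,dz\le C\theta\tau .
$$
Moreover, $\bar f$ is within $C\theta^4$ of the density of $\nu_m$ in $L^1$. The triangle inequality and
Lemma~\ref{lemmarg} now yield
$$
\dtv(\nu_p,\varpi_p)\le\dtv(\nu_m,\varpi_p')+C\theta\tau\le\dtv(\nu_m,\varpi_m)+C\theta\tau .
$$
For $p=1$ there is no variable $z'$, and the distances on the right are zero. Replacing $p$ by $m$
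preserves the condition $\tau\le\tau_0$ and divides $\theta\tau$ by at least $4$. Iterating the last
inequality proves the theorem.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thmTV}}\label{ssTV}

If $\tau\le1$, then (\ref{four}) gives
$\E|\exp\Ht(Z)-1|\le\E\big(|\Ht(Z)|\exp|\Ht(Z)|\big)\le C\tau$, and hence
$\dtv(\varpi_p,\gamma_p)\le C\tau$. With Theorem~\ref{thmcubic}, this proves $d(n,p)\le C\tau$. This bound
is trivial if $\tau>1$.

By Proposition~\ref{propT}, it remains to show that $d(n,p)\sim\PP\{|\xi|\le\sigma/2\}$ along any sequence
of pairs $(n,p)$ with $p\to\infty$. Passing to a subsequence, we may assume that
$\sigma\to\sigma_0\in[0,\infty]$.

Suppose first that $\sigma_0<\infty$. Then $\tau\asymp\sigma$ is bounded and $\theta\to0$, so
Theorem~\ref{thmcubic} gives
$$
d(n,p)=\dtv(\varpi_p,\gamma_p)+o(\sigma).
$$
The r.v.\ $H(Z)/\sigma$ is the triple Wiener--It\^o integral of the tensor $\kappa/\sqrt{6T_p}$. Both
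contractions of this tensor have squared norm $\tr\Sigma^2/(36T_p^2)$, which is $\mathcal O(1/\log p)$ by
(\ref{Sigma}) and Proposition~\ref{propT}. By (G5) and (\ref{four}), we get $\Ht(Z)/\sigma\law\xi$, and
this sequence is bounded in $L^4$.

If $\sigma_0=0$, then (\ref{four}) gives $\E|\exp\Ht(Z)-1-\Ht(Z)|=\mathcal O(\sigma^2)$. Therefore
$$
\dtv(\varpi_p,\gamma_p)=\frac12\,\E|\Ht(Z)|+\mathcal O(\sigma^2)\sim\frac\sigma{\sqrt{2\pi}}
\sim\PP\{|\xi|\le\sigma/2\}.
$$
If $0<\sigma_0<\infty$, we use the uniform integrability of $\exp\Ht(Z)$, which follows from
(\ref{four}). It gives
$$
\dtv(\varpi_p,\gamma_p)\longrightarrow\frac12\,\E\big|\exp(\sigma_0\xi-\sigma_0^2/2)-1\big|
=\PP\{|\xi|\le\sigma_0/2\}.
$$
It also shows that the law of $\Ht$ under $\varpi_p$ converges to that of $\sigma_0\xi+\sigma_0^2$. In view
of Theorem~\ref{thmcubic}, we record for later use that, in this case,
\begin{equation}\label{shift}
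\Ht(Z)\law\sigma_0\,\xi\qquad\text{and}\qquad\Ht(W)\law\sigma_0\,\xi+\sigma_0^2 .
\end{equation}
For $y>0$, the sequence $p_n(y):=\lfloor y\sqrt{n/\log n}\rfloor$ falls under this case, with
$\sigma_0=y/(2\pi)$.

Suppose finally that $\sigma_0=\infty$. Along a subsequence on which $n$ is bounded, we eventually have
$p>n$; then $\nu_p$ is singular and $d(n,p)=1$. If $n\to\infty$, then for each $y$ we eventually have
$p\ge p_n(y)$. Since $d(n,\cdot)$ is nondecreasing, $\liminf d(n,p)\ge\PP\{4\pi|\xi|\le y\}$. Letting
$y\to\infty$ completes the proof.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thmrate}}

Put $\ell_n:=\sqrt{n\log n}$. By Stirling's formula,
\begin{equation}\label{stirling}
\log\big(p_n(y)!\big)=\Big(\frac y2+o(1)\Big)\ell_n\qquad\text{and}\qquad p_n(y)=o(\ell_n).
\end{equation}
For any coupling, set $\delta_k:=\mathcal A_n^{(k)}-\mathcal B_n^{(k)}$ and
$L_n:=\|\beta_n\|_\infty+\|\mathbb B_n\|_\infty$. Then $\PP\{L_n\le n\}\to1$, and (\ref{defA}) gives
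\begin{equation}\label{taylor}
|\delta_k|\le\frac{L_n}{k!},\qquad
\int_0^1\exp(\mathrm itu)\,d(\beta_n-\mathbb B_n)(u)=\exp(\mathrm it)\sum_{k\ge1}(-\mathrm it)^k\delta_k .
\end{equation}
For $|t|\le t_0$, the sum of the terms with $k>s$ in this series has modulus at most
$L_n\exp(t_0)\,t_0^{s+1}/(s+1)!$.

\medskip\noindent\emph{Part} (b).
Fix $0<y<2x$, and put $p:=p_n(y)$, $\sigma_0:=y/(2\pi)$ and
$\Omega_n:=\{\mathbf R_n\le\exp(-x\ell_n)\}$. By (\ref{triang}),
$|W_k-Z_k|\le\sqrt{2k+1}\,8^kk!\,\mathbf R_n$. Thus (\ref{stirling}) shows that $|W-Z|\to0$ uniformly on
$\Omega_n$. By Lemma~\ref{lemH},
$$
|\Ht(W)-\Ht(Z)|\le|\nabla\Ht(Z)|\,|W-Z|+|W-Z|^2,
$$
and $|\nabla\Ht(Z)|$ is bounded in probability. For every $\varepsilon>0$, it follows that
$$
\PP(\Omega_n)\le\PP\big\{\Ht(Z)>\sigma_0^2/2\big\}+\PP\big\{\Ht(W)\le\sigma_0^2/2+\varepsilon\big\}+o(1).
$$
Using (\ref{shift}) and letting $\varepsilon\to0$, we get
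$\limsup\PP(\Omega_n)\le\PP\{|\xi|\ge\sigma_0/2\}$. Letting $y\uparrow2x$ proves the claim for
$\mathbf R_n$.

Now let $s:=p_n(2x)$, and suppose that $\mathbf R_n(t_0)\le\exp(-x\ell_n)$ and $L_n\le n$. By
(\ref{stirling}) and (\ref{taylor}), the polynomial $\sum_{k\le s}(-\mathrm it)^k\delta_k$ is bounded by
$\exp(-(x-o(1))\ell_n)$ on $[-t_0,t_0]$. The coefficients of a polynomial of degree at most $s$ are
bounded by $C(t_0)^s$ times its maximum modulus on $[-t_0,t_0]$, as one sees by expanding it on the
$P_k(t/t_0)$'s. Hence $|\delta_k|\le\exp(-(x-o(1))\ell_n)$ uniformly for $k\le s$. The same bound holds
for $k>s$ by (\ref{taylor}). The claim for $\mathbf R_n(t_0)$ thus follows from the claim for
$\mathbf R_n$, applied with any $x'<x$.

\medskip\noindent\emph{Part} (a).
By Theorem 1.2 of \cite{Vollering}, any two real random sequences have a coupling with the following
property: for every $p$, the probability that their first $p$ terms do not all agree equals the total
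variation distance between the laws of these first $p$ terms. We apply this to
$(\mathcal A_n^{(p)})_{p\ge1}$ and $(\mathcal B^{(p)})_{p\ge1}$. We then sample $(U_1,\ldots,U_n)$ and
$\mathbb B_n$ from their conditional laws given these sequences. All the bridges can be placed on one
space by taking them conditionally independent given $(U_i)_{i\ge1}$.

For this coupling, $\PP\{\mathbf N_n\ge p\}=1-d(n,p)$ for all $p$. The limit law of $\mathbf N_n$ is
therefore given by Corollary~\ref{corTV}. Let $y>2x>0$. On the event
$\{\mathbf N_n\ge p_n(y),\ L_n\le n\}$, (\ref{stirling}) and (\ref{taylor}) show that $\mathbf R_n$ and
$\mathbf R_n(t_0)$ are at most $\exp(-x\ell_n)$ for large $n$. The probability of this event tends to
$\PP\{4\pi|\xi|\ge y\}$. Letting $y\downarrow2x$ and using part (b), we obtain
$$
\PP\{\mathbf R_n\le\exp(-x\ell_n)\}\longrightarrow\PP\{2\pi|\xi|\ge x\}\quad\text{for every}\quad x>0,
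$$
and likewise for $\mathbf R_n(t_0)$.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cortest}}

The case $y=0$ follows from Corollary~\ref{corTV}. Let $y>0$ and $\sigma_0:=y/(2\pi)$. By
Theorem~\ref{thmcubic}, we may replace $\PP\{W\in A\}$ by $\varpi_p(A)$. For $A_t:=\{\Ht>\sigma_0t\}$,
(\ref{shift}) gives $\gamma_p(A_t)\to\Phi(-t)$ and $\varpi_p(A_t)\to\Phi(\sigma_0-t)$. If
$\Phi(-t)<\alpha$, the set $A_t$ is admissible for large $n$. If $\Phi(-t)>\alpha$, then for large $n$ the
Neyman--Pearson lemma gives $\varpi_p(A)\le\varpi_p(A_t)$ for every admissible $A$. It remains to let $t$
tend to $-\Phi^{-1}(\alpha)$ from each side.\hfill$\Box$

\appendix
\section{Some possible extensions}

\begin{itemize}
\item Our proofs use the differential equation of the Legendre polynomials, and hence the uniformity of
the sample. For a smooth density which is positive on $[0,1]$, we expect the same transition for the
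empirical moments, with a constant depending only on the values of the density at $0$ and $1$. We have
not proved this.
\item Theorem~\ref{thmrate} gives no rate for $\|\beta_n-\mathbb B_n\|_\infty$. We do not know whether one
bridge can both match $o(\sqrt{n/\log n})$ integrals exactly and stay within $\mathcal O((\log n)/\sqrt n)$
of $\beta_n$.
\end{itemize}

\end{document}
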